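\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\km}{k_{max}}
\newcommand{\bmin}{\beta_{min}}
\newcommand{\lmin}{\lambda_{min}}

\title{The Limits of Tuning Free Support Recovery in Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning free orthogonal matching pursuit (TF-OMP) estimates the support of a $k_0$-sparse vector without knowing $k_0$ or the noise level. Its main guarantee, exact recovery in all sufficiently small bounded noise, cannot hold uniformly in the direction of the noise for any decoder. This article determines what can be guaranteed instead. We describe a problem instance by three numbers, and prove that a generalization of TF-OMP recovers the support whenever they satisfy three inequalities. No noise distribution is assumed. The design may satisfy any of the conditions used for TF-OMP, or only $\delta_{2k_0}\le0.38$, which takes of order $k_0\log(p/k_0)$ measurements. The dynamic range in earlier bounds is replaced by the largest ratio of consecutive magnitudes, which can be exponentially smaller. Conversely, the guarantees of every decoder obey the same three inequalities up to explicit constants. For orthonormal columns, the necessary and the sufficient conditions differ only in the strictness of one inequality.
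\end{abstract}

\section{Introduction}
We observe $y=X\beta+w$, where the known matrix $X\in\mathbb{R}^{n\times p}$ has columns $X_j$ of unit Euclidean norm and $w$ is noise. The task is to find the support $\I$ of $\beta$, which has cardinality $k_0\ge1$. Neither $k_0$ nor a bound on $w$ is available. The noise is an arbitrary vector, and may depend on $X$ and $\beta$. We study two questions.

P1). When does a greedy algorithm recover $\I$ in this setting?

P2). Can any other decoder, at any computational cost, offer a better guarantee?

\subsection{Support recovery without tuning parameters}
Kallummil and Kalyani \cite{tf} proposed TF-OMP, which runs orthogonal matching pursuit (OMP) and keeps the iterate at which the residual drops by the largest factor. Their main theorem concerns bounded noise. The later analyses of this rule \cite{igp,rrm}, and of the thresholding rules RRT \cite{rrt} and RRTA \cite{rrm}, rest on Gaussian noise. Their exact recovery results require the first $k_0$ choices of OMP to be correct.

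For random noise, other adaptive methods allow better designs. Ndaoud and Tsybakov \cite{nt} treat random matrices, and Zhang \textit{et al.} \cite{fahtp} assume a constant restricted isometry bound. Chen \textit{et al.} \cite{cltz} study noise that depends on the design, with the sparsity given. We know of no valid exact recovery guarantee of the type stated in \cite{tf} for deterministic noise of unknown size and shape, and of no answer to P2).

\subsection{Contribution of this article}
We first note that the main theorem of \cite{tf} is false as stated (Proposition \ref{prop:no}). We then answer P1) with a generalized TF-OMP (GTF-OMP). Theorem \ref{thm:main} is a deterministic guarantee with an explicit dependence on the noise direction. It admits a constant restricted isometry bound and does not involve the dynamic range. Theorem \ref{thm:conv} and Corollary \ref{cor:complete} answer P2): every decoder is matched, up to explicit constants, by a version of GTF-OMP. This two-sided description is the main contribution.

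Several ingredients come from earlier work. The sequence of candidate supports is a variant of the forward-backward algorithm of Zhang \cite{foba}, and Lemma \ref{lem:basic} follows the style of that analysis. Decreasing thresholds appear in \cite{pdasc}, and greedy bounds that use only a lower sparse eigenvalue appear in \cite{ssz}. Recovery with $\delta_{2k_0}$ near $1/2$ was obtained in \cite{ompr} for known $k_0$. Our selection rule generalizes those of \cite{tf,rrt,rrm}. In inverse problems, the analogue of Proposition \ref{prop:no} is the Bakushinskii veto \cite{bak}, and the remedy of restricting the shape of the noise is due to \cite{hr,kn}.

\subsection{Notations used}
We write $\|\cdot\|$ for the Euclidean norm and $X_\J$ for the columns indexed by $\J$. The projection onto the orthogonal complement of their span is $P^\perp_\J$, and $\lmin(\J)$ is the least eigenvalue of $X_\J^TX_\J$. The \emph{fit} on $\J$ is the least squares vector $X_\J^\dagger y$ padded with zeros. Its residual is $P_\J^\perp y$. The magnitudes of $\beta$ on $\I$ are $\beta_{(1)}\ge\dots\ge\beta_{(k_0)}=\bmin$, and
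\[
DR=\beta_{(1)}/\bmin,\qquad G=\max_{1\le l<k_0}\beta_{(l)}/\beta_{(l+1)},
\]
with $G=1$ if $k_0=1$. Thus $G\le DR$. Finally, $x_+=\max(x,0)$.

\subsection{Organization of this article}
Section II reviews TF-OMP. Section III defines GTF-OMP and Section IV analyses it. Section V proves the converse.

\section{TF-OMP: Prior art}
\subsection{Qualifiers for the design matrix}
The exact recovery condition (ERC) asks that $X_\I$ have full column rank and that $erc=\max_{j\notin\I}\|X_\I^\dagger X_j\|_1<1$. It follows from the mutual incoherence condition (MIC), $\max_{i\ne j}|X_i^TX_j|<1/(2k_0-1)$ \cite{tropp}. The restricted isometry constant $\delta_m$ is the least $\delta$ such that the eigenvalues of $X_\J^TX_\J$ lie in $[1-\delta,1+\delta]$ whenever $|\J|\le m$. The sharp condition of this type for OMP to succeed in $k_0$ steps is $\delta_{k_0+1}<1/\sqrt{k_0+1}$ \cite{wen}. When $p/n$ is large, this condition and MIC both force $n$ to be at least of order $k_0^2$. Random matrices satisfy a constant bound on $\delta_{2k_0}$ with $n$ of order $k_0\log(ep/k_0)$ \cite{fr}.

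\subsection{The bounded noise guarantee}
TF-OMP runs $\km$ steps of OMP and minimizes the ratio of consecutive residual norms. Theorem 1 of \cite{tf} assumes ERC, MIC or $\delta_{k_0+1}\le1/(\sqrt{k_0}+1)$. Under ERC, with $\kappa$ and $\bar\kappa$ the extreme eigenvalues of $X_\I^TX_\I$, its proof asserts recovery for all $\|w\|\le\epsilon$ when
\begin{equation}\label{eq:old}
\frac{\bmin}{\epsilon}>\max\left\{\frac{2}{\kappa(1-erc)},\ \frac1\kappa+\frac{\bar\kappa(DR+2)}{\kappa^2},\ \frac{1+1/\Gamma}{\kappa}\right\}.
\end{equation}
Here $\Gamma$ is the smallest residual ratio after step $k_0$, minimized over all noise directions. That minimum is zero, because the noise can be arbitrarily close to a multiple of a column. A different algorithm cannot avoid the difficulty.

\begin{prop}\label{prop:no}
Fix $\beta$ and $j\notin\I$, and let $\beta^t$ be $\beta$ with its $j$th entry set to $t\ge0$. No decoder admits numbers $\epsilon_t>0$ such that, for every $t$, it recovers the support of $\beta^t$ whenever $\|w\|<\epsilon_t$.
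\end{prop}
\begin{proof}
Take $t=\epsilon_0/2$. On the open ball of radius $\min(t,\epsilon_t)$ about $X\beta^t$, the decoder would have to return both $\I$ and $\I\cup\{j\}$.
\end{proof}

This contradicts the stated theorem on any matrix satisfying MIC for sparsity $k_0+1$. It does not contradict the Gaussian results of \cite{tf,rrm}. A correct deterministic guarantee must depend on the direction of $w$.

\section{Generalized Tuning Free Orthogonal Matching Pursuit}
GTF-OMP is given in Table \ref{tab:alg}. It is specified by a size limit $\km\le p$, a constant $h\in(0,1)$ and a nondecreasing function $\psi:[0,\infty)\to[0,\infty]$. These are fixed in advance. The default choices are $h=0.9$ and $\psi(t)=t$.

\begin{table}[h]\centering
\begin{tabular}{|p{0.9\textwidth}|}\hline
{\bf Input:} $y$ and $X$. Set $\J^0=\emptyset$, $r^0=y$ and $\tau_0=\infty$.\\
For $k=1,2,\dots$, as long as $|\J^{k-1}|<\km$ and $X^Tr^{k-1}\ne0$, perform Steps 1--4.\\
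{\bf Step 1:} Add to $\J^{k-1}$ an index $j_k$ maximizing $|X_j^Tr^{k-1}|$. Set $\tau_k=\min(\tau_{k-1},\|X^Tr^{k-1}\|_\infty)$.\\
{\bf Step 2:} While some index of the current set has a fitted coefficient of magnitude below $h\tau_k$, delete one such index and refit. Call the resulting set $\J^k$, its fit $c^k$ and its residual $r^k$.\\
{\bf Step 3:} Compute the score $q_k=\min\big(\tau_k,\min_{j\in\J^k}|c^k_j|\big)/\|r^k\|$, with $q_k=\infty$ if $r^k=0$.\\
{\bf Step 4:} If $k=1$ or $q_k>\psi(q_{k^*})$, set $k^*=k$.\\
{\bf Output:} The support $\J^{k^*}$ and the estimate $c^{k^*}$ (the empty set and zero if $X^Ty=0$).\\ \hline
\end{tabular}
\caption{Generalized tuning free OMP}\label{tab:alg}
\end{table}

\begin{remark}
For orthonormal columns nothing is deleted, and $1+q_k^2=\|r^{k-1}\|^2/\|r^k\|^2$. The choice $\psi(t)=t$ then gives the rule of TF-OMP. A constant $\psi$ selects the last significant drop, as RRT does.
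\end{remark}

\subsection{Computational complexity}
Theorem \ref{thm:main} shows that $\I$ is reached within $4k_0/(\kappa(1-h^2))$ iterations, where $\kappa$ is an eigenvalue bound, and that the run may be cut off at any later time. For $h=0.9$ and $\kappa\ge1/2$, a limit of $43\km$ iterations is therefore enough. There are no more deletions than additions, and each is a QR update costing $O(n\km)$. With this limit the total cost is $O(\km np)$, as for TF-OMP.

\section{Analysis of GTF-OMP}
We assume one of the following design conditions. Each supplies constants $0<\xi\le\kappa\le1$.

{\bf D1).} For some integer $L\ge1$ with $k_0+L\le\km$, every $\U\supseteq\I$ with $|\U|\le k_0+L$ has $\lmin(\U)\ge\kappa>0$, and
\[
\xi=h\kappa^2-\frac{\max(\kappa,1-\kappa)\,k_0}{2hL}>0.
\]

{\bf D2).} ERC holds and $k_0\le\km$. Here $\kappa=\lmin(\I)$ and $\xi=\kappa(1-erc)$.

{\bf D3).} $\delta_{k_0+1}<1/\sqrt{k_0+1}$ and $k_0\le\km$. Here $\kappa=\lmin(\I)$ and $\xi=1-\sqrt{k_0+1}\,\delta_{k_0+1}$.

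D2) and D3) cover every design allowed in \cite{tf}. D1) holds with $L=k_0$ if $\km\ge2k_0$ and $\delta_{2k_0}<1-1/(2h^2)$. This bound exceeds $0.38$ for $h=0.9$ and tends to $1/2$ as $h\to1$. Any $\kappa>0$ is allowed at a higher order: $h=0.9$ and $L\ge2k_0/\kappa^2$ give $\xi>0.6\kappa^2$.

Let $b$ be the fit on $\I$, with magnitudes $b_{(1)}\ge\dots\ge b_{(k_0)}=a$ on $\I$ and residual $u=P_\I^\perp w$. Define the \emph{peak} and the \emph{floor} of the noise by
\[
\eta=\|X^Tu\|_\infty,\qquad \nu=\min_{|\J|\le\km}\|P^\perp_{\I\cup\J}w\|.
\]
We assume $\nu>0$. If $k_0+\km<n$, this excludes only finitely many proper subspaces of noise vectors. The three numbers that describe an instance are
\begin{equation}\label{eq:three}
\Lambda=\max_{1\le l<k_0}\frac{b_{(l)}}{\big(\nu^2+\sum_{i>l}b_{(i)}^2\big)^{1/2}},\qquad
\rho=\frac{a}{\|u\|},\qquad \theta=\frac{\eta}{\nu},
\end{equation}
with $\Lambda=0$ if $k_0=1$. The \emph{gap} $\Lambda$ is large when part of the signal resembles noise. The \emph{peak ratio} $\theta$ is large when part of the noise resembles signal; for given $X$, $\I$ and $\km$, it depends only on the direction of $w$. We call $\rho$ the \emph{effective SNR}.

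\begin{thm}\label{thm:main}
Assume D1), D2) or D3), and put $\Lambda^*=(\Lambda+\sqrt{1-\kappa})/\sqrt\kappa$. GTF-OMP returns $\I$ whenever
\begin{equation}\label{eq:suff}
\frac{\theta}{\sqrt{1+\theta^2}}<\xi\rho,\qquad \psi(\Lambda^*)<\kappa\rho,\qquad \theta\le\psi(\kappa\rho).
\end{equation}
It selects $\I$ at an iteration $N\le4k_0/(\kappa(1-h^2))$ and never changes its selection afterwards.
\end{thm}

The proof occupies the next two subsections.

\subsection{Preliminary results}
The first lemma is quoted from \cite[Lemma 1]{wen} and is needed only under D3).

\begin{lemma}\label{lem:wen}
Let $\delta_{k_0+1}<1$, let $x$ have support $\I$, and let $\J\subsetneq\I$. Put $m=k_0-|\J|$ and $z=P_\J^\perp Xx$. Then, for $j\notin\I$,
\[
\|X_\I^Tz\|_\infty-|X_j^Tz|\ge(1-\sqrt{m+1}\,\delta_{k_0+1})\,\|x_{\I\setminus\J}\|/\sqrt m .
\]
\end{lemma}

\begin{lemma}\label{lem:desc}
GTF-OMP terminates. For $k\ge1$, the set $\J^k$ is nonempty and its columns are independent. If iteration $k$ makes $d_k$ deletions, then
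\begin{align}
\|r^k\|^2&\le\|r^{k-1}\|^2-(1-h^2d_k)\tau_k^2,\label{eq:desc}\\
\|r^k\|^2+\tau_k^2|\J^k|&\le\|r^{k-1}\|^2+\tau_k^2|\J^{k-1}|.\label{eq:pot}
\end{align}
\end{lemma}
\begin{proof}
The added column is not orthogonal to $r^{k-1}$, so independence is preserved. As columns have unit norm, the addition lowers the squared residual norm by at least $(X_{j_k}^Tr^{k-1})^2\ge\tau_k^2$. Deleting an index with coefficient $c_j$ raises it by at most $c_j^2<h^2\tau_k^2$. This gives (\ref{eq:desc}), and (\ref{eq:pot}) follows from $|\J^k|=|\J^{k-1}|+1-d_k$.

Let $V_0=\|y\|^2$ and $V_k=\|r^k\|^2+h^2\tau_k^2|\J^k|$. The same two facts and $\tau_k\le\tau_{k-1}$ give $V_k\le V_{k-1}-(1-h^2)\tau_k^2$. Hence $V_k<\|y\|^2$, so $\J^k\neq\emptyset$. Both $\J^k$ and $\tau_k$ range over finite sets, so the strict decrease of $V_k$ forces termination.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\lmin(\I\cup\J)\ge\kappa$, and let $\J$ have fit $c$ and residual $r$. Put $A=\I\setminus\J$, $B=\J\setminus\I$, $\lambda=\|X_\I^Tr\|_\infty$ and $E=\|r\|^2-\|u\|^2$. Then
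\begin{align}
\sum_{j\in B}|c_j|(\kappa|c_j|-\eta)&\le\sum_{j\in A}|b_j|(\lambda-\kappa|b_j|),\label{eq:a}\\
E&\le\sum_{j\in A}(2\lambda|b_j|-\kappa b_j^2)-\kappa\|c_B\|^2,\label{eq:b}\\
E&\ge\kappa\|b_A\|^2+\sum_{j\in B}(\kappa c_j^2-2\eta|c_j|).\label{eq:c}
\end{align}
If moreover $a>0$, $\J\ne\I$ and $|c_j|>\eta/\kappa$ on $B$, then $A\ne\emptyset$ and $\lambda\ge\kappa a$.
\end{lemma}
\begin{proof}
Let $z=r-u=X(b-c)$, so that $\|z\|^2\ge\kappa(\|b_A\|^2+\|c_B\|^2)$. From $X_\J^Tr=0$ and $X_\I^Tu=0$ we get $|r^Tz|\le\lambda\|b_A\|_1$ and $|u^Tz|\le\eta\|c_B\|_1$. The three inequalities follow, in order, from
\[
\|z\|^2=r^Tz-u^Tz,\qquad E=2r^Tz-\|z\|^2,\qquad E=\|z\|^2+2u^Tz.
\]
For the last claim, the left side of (\ref{eq:a}) is nonnegative, and positive if $B\neq\emptyset$. This rules out $A=\emptyset$, and then it rules out $\lambda<\kappa a$.
\end{proof}

\subsection{Sufficient conditions for recovery: proof of Theorem \ref{thm:main}}
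We establish three statements.

E1). There is a first $N$ with $\J^N=\I$, and $q_N\ge\kappa\rho$.

E2). $q_k\le\Lambda^*$ for $1\le k<N$.

E3). $q_k\le\theta$ for $k>N$.

\noindent By E1), E2) and $\psi(\Lambda^*)<\kappa\rho$, Step 4 sets $k^*=N$. By E3), every later score satisfies $q_k\le\theta\le\psi(\kappa\rho)\le\psi(q_N)$, so $k^*$ does not change again.

Projecting out a column that attains $\eta$ shows that $\nu^2\le\|u\|^2-\eta^2$. Thus $\eta/\|u\|\le\theta/\sqrt{1+\theta^2}$, and the first inequality of (\ref{eq:suff}) gives
\begin{equation}\label{eq:eta}
\eta<\xi a.
\end{equation}
Write $A_k$, $B_k$ and $E_k$ for the quantities of Lemma \ref{lem:basic} at $\J^k$. Under D2) or D3), put $L=1$.

\emph{Proof of E1).} We show by induction that, up to and including the first visit to $\I$, the set $\J^k$ is produced and
\begin{equation}\label{eq:ind}
\tau_k\ge\kappa a,\qquad |B_k|<L.
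\end{equation}
This holds for $k=0$. Whenever it holds, Lemma \ref{lem:basic} applies to $\J^k$. If $B_k\ne\emptyset$, we are under D1), and Step 2 with (\ref{eq:eta}) gives $|c_j^k|\ge h\kappa a>\eta/\kappa$ on $B_k$. Hence (\ref{eq:ind}) and $\J^k\neq\I$ imply
\begin{equation}\label{eq:corr}
A_k\ne\emptyset,\qquad\|X_\I^Tr^k\|_\infty\ge\kappa a.
\end{equation}

Suppose that (\ref{eq:ind}) holds up to $k-1$ and that $\I$ has not been visited. By (\ref{eq:corr}), $|\J^{k-1}|\le k_0+L-2<\km$, iteration $k$ is performed, and $\tau_k\ge\kappa a$. It remains to bound $|B_k|$.

Under D2) or D3) we have $\J^{k-1}\subsetneq\I$. So $r^{k-1}=z+u$, where $z=P^\perp_{\J^{k-1}}Xb$ lies in the span of $X_\I$. Put $\lambda=\|X_\I^Tz\|_\infty=\|X_\I^Tr^{k-1}\|_\infty\ge\kappa a$, and let $j\notin\I$. Under D2),
\[
|X_j^Tz|=|(X_\I^\dagger X_j)^TX_\I^Tz|\le erc\cdot\lambda\le\lambda-\xi a.
\]
Under D3), Lemma \ref{lem:wen} with $x=b$ also gives $|X_j^Tz|\le\lambda-\xi a$. By (\ref{eq:eta}), $|X_j^Tr^{k-1}|<\lambda$. Therefore $j_k\in\I$ and $B_k=\emptyset$.

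Under D1) we have $|B_k|\le|B_{k-1}|+1\le L$, so Lemma \ref{lem:basic} applies to $\J^k$. Put $\tau=\tau_k$ and choose $l<k$ with $\|X^Tr^l\|_\infty=\tau$. Then $\tau_{l+1}=\dots=\tau_k=\tau$, and repeated use of (\ref{eq:pot}) gives
\[
E_k+\tau^2(|B_k|-|A_k|)\le E_l+\tau^2(|B_l|-|A_l|).
\]
The coefficients on $B_k$ and on $B_l$ have magnitude at least $h\tau>\eta/\kappa$, and $\kappa x^2-2\eta x$ increases for $x\ge\eta/\kappa$. Apply (\ref{eq:c}) to $E_k$ and (\ref{eq:b}) to $E_l$, and divide by $\tau^2$. With $x_j=|b_j|/\tau$, this gives
\begin{equation}\label{eq:size}
\Big(1+\kappa h^2-\frac{2h\eta}{\tau}\Big)|B_k|\le(1-\kappa h^2)|B_l|+\sum_{j\in\I}\Big[(1-\kappa x_j^2)_++(2x_j-\kappa x_j^2-1)_+\Big].
\end{equation}
The functions $1-\kappa x^2$ and $2x-\kappa x^2-1$ and their sum have maxima $1$, $1/\kappa-1$ and $1/(2\kappa)$. The third is the mean of the first two, so each bracket is at most $\max(\kappa,1-\kappa)/\kappa$. If $|B_k|=L$, then (\ref{eq:size}), $|B_l|\le L$ and $\tau\ge\kappa a$ give
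\[
2h\,(h\kappa^2-\eta/a)\,L\le\max(\kappa,1-\kappa)\,k_0.
\]
This says $\eta\ge\xi a$, contrary to (\ref{eq:eta}). The induction is complete.

The run therefore cannot stop before visiting $\I$, and it terminates by Lemma \ref{lem:desc}. So $N$ exists, and $q_N=\min(\tau_N,a)/\|u\|\ge\kappa\rho$.

\emph{Proof of E2).} If $k_0=1$ then $N=1$, and there is nothing to prove. Indeed, under D2) or D3) we have $\emptyset\neq\J^1\subseteq\I$. Under D1), the eigenvalue bound for two columns gives $|X_j^Ty|\le(1-\kappa)a+\eta<a=\|X_\I^Ty\|_\infty$ for $j\notin\I$, so again $\J^1=\I$.

Let $k_0\ge2$ and $1\le k<N$, and drop the index $k$. Let $c'$ be the fit on $\U=\I\cup\J$, and put $\zeta=X(c'-c)$. Then $r=\zeta+P_\U^\perp w$ is an orthogonal decomposition, so
\begin{equation}\label{eq:pyth}
\|r\|^2\ge\|\zeta\|^2+\nu^2,\qquad X_\U^T\zeta=X_\U^Tr.
\end{equation}
For $j\in\J$, let $\tilde X_j$ be the corresponding column of $X_\U(X_\U^TX_\U)^{-1}$. We have $\tilde X_j^TX_j=1$, $\|\tilde X_j\|^2\le1/\kappa$ and $X_j^T\zeta=0$. Therefore
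\begin{equation}\label{eq:dual}
|c_j'-c_j|=|(\tilde X_j-X_j)^T\zeta|\le\sqrt{1/\kappa-1}\,\|r\|.
\end{equation}
Since $q_k\le|c_j|/\|r\|$ for every $j\in\J$, it suffices to find one $j\in\J$ with $|c_j'|\le\Lambda\|r\|/\sqrt\kappa$.

{\bf Case 1: $B=\emptyset$.} Then $c'=b$, and $l=|\J|$ satisfies $1\le l<k_0$. Some $j\in\J$ has $|b_j|\le b_{(l)}$. Also $\|\zeta\|^2\ge\kappa\|b_A\|^2\ge\kappa\sum_{i>l}b_{(i)}^2$. The claim follows from (\ref{eq:pyth}) and the definition of $\Lambda$.

{\bf Case 2: $B\ne\emptyset$.} Here D1) holds. Apply (\ref{eq:a}) to $\U$ in place of $\J$. Its right side vanishes, so some $j\in B$ has $|c_j'|\le\eta/\kappa<\kappa a$. By (\ref{eq:corr}) and (\ref{eq:pyth}), $\|\zeta\|\ge\|X_\I^Tr\|_\infty\ge\kappa a$, and so $\|r\|^2\ge\kappa^2(a^2+\nu^2)$. Taking $l=k_0-1$ in (\ref{eq:three}), we obtain
\begin{equation}\label{eq:case2}
|c_j'|/\|r\|\le a/\sqrt{a^2+\nu^2}\le\min(1,\Lambda).
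\end{equation}

\emph{Proof of E3).} For $k>N$ we have $\tau_k\le\|X^Tr^N\|_\infty=\eta$ and $\|r^k\|\ge\|P^\perp_{\I\cup\J^k}w\|\ge\nu$.

\emph{The bound on $N$.} Divide (\ref{eq:desc}) by $\tau_k^2$ and sum. Using $\sum_{k\le N}d_k\le N$, $E_N=0$ and $\tau_0=\infty$, we get
\[
(1-h^2)N\le\sum_{k=1}^N\frac{E_{k-1}-E_k}{\tau_k^2}=\sum_{k=0}^{N-1}E_k\int_{\tau_{k+1}}^{\tau_k}\frac{2\,dt}{t^3}.
\]
If $\tau_{k+1}<\tau_k$, then $\|X^Tr^k\|_\infty=\tau_{k+1}$. In that case (\ref{eq:b}) gives $E_k\le\sum_{j\in\I}(2t|b_j|-\kappa b_j^2)_+$ for all $t\ge\tau_{k+1}$. Hence
\[
(1-h^2)N\le\sum_{j\in\I}\int_{\kappa|b_j|/2}^\infty(2t|b_j|-\kappa b_j^2)\frac{2\,dt}{t^3}=\frac{4k_0}{\kappa}.
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Recovery in bounded noise}
Let $\chi=\|b-\beta\|_\infty<\bmin$. Each sorted magnitude of $b$ is within $\chi$ of that of $\beta$, and $\Lambda\le\max_lb_{(l)}/b_{(l+1)}$ when $k_0\ge2$. Therefore
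\begin{equation}\label{eq:conv}
a\ge\bmin-\chi,\qquad \Lambda\le G+\frac{(G+1)\chi}{\bmin-\chi}.
\end{equation}

\begin{cor}\label{cor:bounded}
Assume D1), D2) or D3), and take $\psi(t)=t$. GTF-OMP returns $\I$ if $\|w\|\le\epsilon$ and
\begin{equation}\label{eq:new}
\frac{\bmin}{\epsilon}>\frac1{\sqrt\kappa}+\max\left\{\frac1\xi,\ \frac{G+2}{\kappa^{3/2}},\ \frac\theta\kappa\right\}.
\end{equation}
\end{cor}
\begin{proof}
Let $M$ be the maximum in (\ref{eq:new}). Since $\chi\le\|X_\I^\dagger w\|\le\epsilon/\sqrt\kappa$, we have $\bmin-\chi>M\epsilon$. Then (\ref{eq:conv}) gives $\rho>M$ and $\Lambda\le G+1$, so $\Lambda^*\le(G+2)/\sqrt\kappa$. All three inequalities of (\ref{eq:suff}) follow.
\end{proof}

\begin{remark}
Under ERC, the first two requirements in (\ref{eq:new}) are implied by the first two in (\ref{eq:old}). The gain can be exponential: magnitudes $\beta_{(l)}=2^{-l}$ have $G=2$ and $DR=2^{k_0-1}$.
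\end{remark}

\begin{remark}
A small change gives the same comparison for the third requirement. Let
\[
\Gamma(w)=\min\big\{\|P^\perp_{\J\cup\{j\}}w\|/\|P^\perp_\J w\|:\ \J\supseteq\I,\ |\J|<\km,\ j\notin\J\big\},
\]
which is the smallest one-step residual ratio for the actual noise. Suppose $\km>k_0$, and under D1) suppose $\kappa\ge1/2$. Add to Step 2 the rule that the indices of any earlier set with score above $2$ are never deleted. Then Corollary \ref{cor:bounded} holds with $\theta$ replaced by $\min(\theta,1/\Gamma(w))$.

To see this, note that Lemma \ref{lem:desc} is unchanged, that $\rho>1/\xi$ gives (\ref{eq:eta}), and that $|c_j^k|\ge h\tau_k$ was used only for $j\notin\I$. By (\ref{eq:dual}) and (\ref{eq:case2}), an iterate satisfying (\ref{eq:ind}) with $B_k\ne\emptyset$ has score at most $1+\sqrt{1/\kappa-1}\le2$. So, inductively, only indices of $\I$ are protected before $N$, and E1) and E2) persist. As $q_N\ge\kappa\rho>2$, all later sets contain $\I$. For $k>N$, let $r'$ be the residual just after Step 1. Then $q_k\le\|r^{k-1}\|/\|r'\|\le1/\Gamma(w)$, which supplements E3).
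\end{remark}

\begin{remark}
Theorem \ref{thm:main} allows $\rho\ll1$ when $\theta$ is small. This does not conflict with the lower bound of order $k_0^2$ on $n$ in \cite{cltz}. That bound assumes only $\bmin\gtrsim\|X^Tw\|_\infty$, whereas $\rho$ refers to the fitted coefficients $b$.
\end{remark}

\subsection{High SNR consistency and Gaussian noise}
Let $\psi$ be finite and unbounded. Replace $w$ by $\sigma w$ and let $\sigma\to0$. Then $\theta$ is fixed, $\Lambda$ stays bounded by (\ref{eq:conv}), and $\rho\to\infty$, so (\ref{eq:suff}) eventually holds. If $k_0+\km<n$, the error probability therefore tends to zero for every noise distribution with a density.

For finite SNR statements, fix $\alpha\in(0,1)$ and put
\[
\ell=\sqrt{2\log(2p/\alpha)},\quad n_+=\sqrt n+\sqrt{2\log(1/\alpha)},\quad n_-=\sqrt{n-2\km-1}-\sqrt{2\log\big(\tbinom p{\km}/\alpha\big)}.
\]
In this subsection $\km$ is small enough that $n_->0$. This permits $\km$ of order $n/\log p$.

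\begin{cor}\label{cor:gauss}
Assume D1), D2) or D3). Let $w=g+e$, where $g\sim\mathcal N(0,\sigma^2I_n)$, $\sigma>0$, and $e$ is any fixed vector.

(a) Take $\psi(t)=t$. If (\ref{eq:new}) holds with $\epsilon=\|e\|+\sigma n_+$ and with $\epsilon/(\sigma n_-)$ in place of $\theta$, then GTF-OMP returns $\I$ with probability at least $1-2\alpha$.

(b) Take $\psi(t)=(\ell/n_-)\max(1,t/p)$. If $e=0$, $G\le p\sqrt\kappa/4$ and
\[
\bmin>\sigma\sqrt{2\log(2k_0/\alpha)/\kappa}+\sigma\ell\,\frac{n_+}{\xi n_-},
\]
then GTF-OMP returns $\I$ with probability at least $1-4\alpha$.
\end{cor}
\begin{proof}
Each of the following bounds fails with probability at most $\alpha$:
\begin{equation}\label{eq:events}
\|g\|\le\sigma n_+,\quad \nu\ge\sigma n_-,\quad \|X^TP_\I^\perp g\|_\infty\le\sigma\ell,\quad \|X_\I^\dagger g\|_\infty\le\sigma\sqrt{2\log(2k_0/\alpha)/\kappa}.
\end{equation}
The first is Gaussian concentration, and the last two are union bounds. For the second, fix $\J$ of size $\km$. The projection $P=P^\perp_{\I\cup\J}$ has rank $d\ge n-2\km$. By Anderson's inequality \cite{anderson}, $\|P(g+e)\|$ stochastically dominates $\|Pg\|$, whose mean is at least $\sigma\sqrt{d-1}$. Concentration and a union bound over $\J$ give the claim.

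In (a), the first two bounds give $\|w\|\le\epsilon$ and $\theta\le\epsilon/(\sigma n_-)$, so Corollary \ref{cor:bounded} applies. In (b), the four bounds give $\bmin-\chi>\sigma\ell n_+/(\xi n_-)\ge\chi$. By (\ref{eq:conv}), $\Lambda\le2G+1$, so $\Lambda^*\le4G/\sqrt\kappa\le p$ and $\psi(\Lambda^*)=\ell/n_-$. Also $\theta\le\ell/n_-<\xi\rho\le\kappa\rho$. Hence (\ref{eq:suff}) holds.
\end{proof}

When $\kappa$, $\xi$ and $n_-/n_+$ are near one, the level in (b) is about $\sigma(\sqrt{2\log k_0}+\sqrt{2\log p})$, the exact recovery threshold of the Gaussian sequence model \cite{bnst}. The order $\sigma\sqrt{\log p}$ is already known for adaptive methods \cite{nt,fahtp}. What is added here is that the same decoder also succeeds, at high enough SNR, for every noise direction with $\nu>0$.

\section{Necessary Conditions for Every Decoder}
Fix $X$, $\km\ge2$ and a sparsity bound $K\ge2$. A \emph{decoder} is any map, possibly randomized, from $y$ to an index set. For $\rho>0$, we say that it \emph{covers} $(\Lambda,\rho,\theta)$ if it returns the support with probability greater than $1/2$ on every instance $(\beta,w)$ with $1\le k_0\le K$, gap at most $\Lambda$, effective SNR at least $\rho$ and peak ratio at most $\theta$. Only instances for which (\ref{eq:three}) is defined are considered.

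Take two independent columns, say $X_1$ and $X_2$, and a unit vector $v$ orthogonal to both. Put
\[
\nu_0=\min_{|\J|\le\km}\|P^\perp_{\{1,2\}\cup\J}v\|,\qquad \theta_0=\|X^Tv\|_\infty/\nu_0,
\]
and assume $\nu_0>0$. If $X$ has rank less than $n$, we can choose $v$ with $\nu_0=1$ and $\theta_0=0$. For any $X$, we can choose it with $\nu_0\ge n_-/n_+$ and $\theta_0\le\ell/n_-$, provided that $n_->0$ for $\alpha=1/4$. Indeed, the first three bounds of (\ref{eq:events}), with $\I=\{1,2\}$ and $e=0$, then hold together for some $g$, and we normalize $P^\perp_{\{1,2\}}g$.

\begin{thm}\label{thm:conv}
For every decoder there is a nondecreasing $\psi:[0,\infty)\to[0,\infty]$ with the following property. If the decoder covers $(\Lambda,\rho,\theta_0+t/\nu_0)$, where $t\ge0$, then
\begin{equation}\label{eq:nec}
\frac{t}{\sqrt{1+t^2}}<\rho,\qquad\psi(\nu_0\Lambda)\le\rho,\qquad t\le\psi(\rho).
\end{equation}
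\end{thm}
\begin{proof}
Put $\psi(0)=0$ and, for $x>0$,
\[
\psi(x)=\sup\{t\ge0:\ \text{the decoder covers }(0,x,\theta_0+t/\nu_0)\},
\]
where $\sup\emptyset=0$. This function is nondecreasing, and the third inequality holds by definition.

Changing the sign of $X_2$ if necessary, let $\mu=X_1^TX_2\ge0$. For $s,t>0$, consider
\[
y(s,t)=sX_1+tX_2+v.
\]
Read this as a signal supported on $\{1\}$ with noise $tX_2+v$. Then $a=s+\mu t\ge s$, $u=t(X_2-\mu X_1)+v$ and $\nu\ge\nu_0$. So this instance has
\begin{equation}\label{eq:one}
\text{gap }0,\qquad\text{effective SNR}\ge s/\sqrt{1+t^2},\qquad\text{peak ratio}\le\theta_0+t/\nu_0.
\end{equation}

Suppose the first inequality fails, so that $t>0$. By (\ref{eq:one}), the decoder returns $\{1\}$ on $y(t,t)$ with probability greater than $1/2$. By symmetry it does the same for $\{2\}$, which is impossible.

Suppose the second inequality fails. Then $\Lambda>0$, and the decoder covers $(0,\nu_0\Lambda,\theta_0+\rho/\nu_0)$. Put $s=\nu_0\Lambda\sqrt{1+\rho^2}$. The first inequality, applied to this triple, gives $s>\rho$. By (\ref{eq:one}), the decoder returns $\{1\}$ on $y(s,\rho)$ with probability greater than $1/2$. Now read $y(s,\rho)$ as a signal supported on $\{1,2\}$ with noise $v$. Its effective SNR is $\rho$ and its peak ratio is $\theta_0$. Since $\nu_0\le1$, its gap is
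\[
\frac{s}{\sqrt{\nu_0^2+\rho^2}}=\Lambda\sqrt{\frac{\nu_0^2+\nu_0^2\rho^2}{\nu_0^2+\rho^2}}\le\Lambda.
\]
So the decoder also returns $\{1,2\}$ with probability greater than $1/2$, a contradiction.
\end{proof}

\begin{cor}\label{cor:complete}
Suppose that every support of size at most $K$ satisfies D1), D2) or D3), with constants at least $\kappa$ and $\xi$, where $0<\xi\le\kappa$. Given any decoder, run GTF-OMP with the function $\psi$ of Theorem \ref{thm:conv}. Whenever the decoder covers $(\Lambda,\rho,\theta_0+t/\nu_0)$ with $t\ge0$, GTF-OMP covers $(\Lambda',\rho',t)$ for all
\[
\rho'>\rho/\xi,\qquad 0\le\Lambda'\le\nu_0\sqrt\kappa\,\Lambda-\sqrt{1-\kappa}.
\]
\end{cor}
\begin{proof}
We have $(\Lambda'+\sqrt{1-\kappa})/\sqrt\kappa\le\nu_0\Lambda$ and $\kappa\rho'\ge\xi\rho'>\rho$. So (\ref{eq:nec}) implies (\ref{eq:suff}) for $(\Lambda',\rho',t)$. Condition (\ref{eq:suff}) is preserved when the gap or the peak ratio decreases, and when the effective SNR, $\kappa$ or $\xi$ increases.
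\end{proof}

\begin{remark}
For orthonormal columns with $p<n$ and $K\le\km$, we have $\kappa=\xi=\nu_0=1$ and $\theta_0=0$. Then (\ref{eq:suff}) and (\ref{eq:nec}) are identical apart from the strictness of the middle inequality. Underdetermined designs approach this case. For Gaussian matrices with normalized columns, $K=o(\km)$ and $\km\log p=o(n)$, we have $\delta_{\km}\to0$ in probability \cite{fr}. Hence $\kappa\to1$, $\nu_0\to1$, $\theta_0\to0$ and $\xi\to h$, and $h$ may be fixed as close to one as desired.
\end{remark}

For guarantees of power type, the trade-off between signal and noise takes a simple form.

\begin{cor}\label{cor:power}
Assume the hypothesis of Corollary \ref{cor:complete}, and let $\gamma_1,\gamma_2>0$. There exist a constant $C>0$ and a decoder covering all triples with
\[
\rho\ge C(1+\Lambda^{\gamma_1}+\theta^{\gamma_2})
\]
if and only if $\gamma_1\gamma_2\ge1$. In that case GTF-OMP with $\psi(t)=t^{\gamma_1}$ is such a decoder.
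\end{cor}
\begin{proof}
If $\gamma_1\gamma_2\ge1$, then $\theta^{1/\gamma_1}\le1+\theta^{\gamma_2}$, so (\ref{eq:suff}) holds for large $C$. Conversely, take such a decoder and its function $\psi$. For $\theta\ge\theta_0$, put $x=C(1+\theta^{\gamma_2})$. Apply the third inequality of (\ref{eq:nec}) to $(0,x,\theta)$, and the second with gap $x/\nu_0$ and peak ratio $\theta_0$. This gives
\[
\nu_0(\theta-\theta_0)\le\psi(x)\le C\big(1+(x/\nu_0)^{\gamma_1}+\theta_0^{\gamma_2}\big).
\]
The right side is $O(\theta^{\gamma_1\gamma_2})$ as $\theta\to\infty$, so $\gamma_1\gamma_2\ge1$.
\end{proof}

The default rule $\psi(t)=t$ has $\gamma_1=\gamma_2=1$. No decoder can lower one of these exponents without raising the other.

\section{Conclusion and Future Research}
Tuning free recovery in deterministic noise is governed by three inequalities and one monotone function. The function records how a decoder divides its tolerance between signals with large gaps and noise that resembles a sparse signal. GTF-OMP realizes every such function under a constant restricted isometry bound.

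The results concern a modification of TF-OMP, and optimality is measured by the three numbers in (\ref{eq:three}). For a fixed non-orthogonal design, the constants in Theorems \ref{thm:main} and \ref{thm:conv} do not match, and we do not know the best possible additive term in $\Lambda^*$. Closing these gaps, and comparing the choices of $\psi$ numerically, are left for future work.

\end{document}
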